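# The phase diagram of loss landscapes for deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks can approximate $d$-variate functions of smoothness $r$ at rates faster than the classical $r/d$, but only with a discontinuous weight assignment. We determine what such rates cost in terms of the landscape of the $L^2$ loss. Let $p_k$ be the best rate of a smooth model whose loss, for every target in the Hölder ball, attains its minimum and has no inaccurate stationary points of order $k$. We prove that $p_k=kr/d$ with exactly two exceptions: $p_3=2r/d$ and $p_5=4r/d$. All these exponents are realized by specially designed networks with squared ReLU and sine activations. Some of their weights are trained, the others are fixed independently of the target, and both kinds are counted. In particular, there are such networks with $W$ weights in which every local minimum has error at most $e^{-cW}$. Gradient flow with sufficiently small random perturbations reaches this accuracy from every initialization. We assume exact arithmetic and do not bound the training time.

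## 1 Introduction

An approximation theorem says that good weights exist, while a training algorithm can usually only find weights that look good locally. We study the gap between the two in the classical problem of approximating the Hölder ball $F_{r,d}$ with error $O(W^{-p})$ by networks with $W$ weights.

Yarotsky and Zhevnerchuk [1], extending [2], arranged the possible rates $p$ into a phase diagram. Rates $p\le r/d$ are available with weights depending continuously on the target, and faster rates are not [3]. Deep networks with piecewise polynomial activations fill the discontinuous phase between $r/d$ and $2r/d$. With a periodic activation added ("deep Fourier expansion"), the error drops to $\exp(-cW^{1/2})$. Other activations give still faster convergence [4, 5].

The fast constructions store many bits in each weight, so a tiny change of a weight scrambles the output. For this reason they are expected to be inaccessible to local optimization. This expectation is voiced in [1, Section 8], and a similar question about memorization is left open in [6]. We ask: *which features of the loss landscape does a given approximation rate actually force?*

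Several results bear on this question. Nonlinear approximation schemes have bad stationary points for suitable targets [8], and the rates proved for gradient flow in the kernel regime are below $r/d$ [9]. Two-parameter models can learn high-dimensional targets by gradient flow [7], but the model in that work is not a finite network, and it succeeds only for most targets. Gradient descent can emulate other algorithms on suitably enlarged networks [10, 11]. Extra neurons can remove bad local minima [12, 13], though the optimizer may then escape to infinity. We know of no published landscape guarantee that holds for a whole Hölder ball at a rate beyond $r/d$.

It turns out that a fast rate does not force bad local minima at all. It forces flat saddles, and the rate determines exactly how flat they must be.

**Contribution of this paper.** All results concern the $L^2$ loss as a function of the trainable weights.

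- In Section 3 we find the best rate compatible with the absence of bad stationary points of order $k$, for every $k$. The boundaries $r/d$ and $2r/d$ of [1] become the first two terms of the infinite sequence
$$\tfrac rd,\ \tfrac{2r}d,\ \tfrac{4r}d,\ \tfrac{6r}d,\ \tfrac{7r}d,\ \tfrac{8r}d,\ \dots$$
The impossibility part holds for all smooth models whose loss attains its minimum, with no restriction on activations or weight magnitudes.
- In the same section we realize every phase by networks. The second phase needs only the squared ReLU, and there plain gradient flow succeeds from almost every initialization. The higher phases, which are our main construction, also use the sine.
- In Section 4 we obtain deep Fourier networks, with the squared ReLU in place of ReLU, in which all local minima have exponentially small error.

## 2 Preliminaries

**Smooth functions.** As in [1], $F_{r,d}$ is the unit ball of the Hölder space $\mathcal C^{\lceil r\rceil-1,\;r+1-\lceil r\rceil}([0,1]^d)$. In particular, $|f|\le1$ for $f\in F_{r,d}$. In the statements of theorems, $c$ and $C$ are positive constants depending only on $r$ and $d$.

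**Models and losses.** A *model* with $P$ parameters is a $C^\infty$ map $\theta\mapsto\widetilde f_\theta$ from $\mathbb R^P$ to $L^2([0,1]^d)$. Its loss for the target $f$ is
$$L_f(\theta)=\|\widetilde f_\theta-f\|_2^2 .$$
Unlike [1], we measure errors in $L^2$, the norm used for training.

**Neural networks.** We consider feedforward networks on directed acyclic graphs, with linear units allowed. A *$\sigma$-network* uses the activation $\sigma(x)=\max(0,x)^2$. A *mixed network* may also use $\sin$. Since $x^2=\sigma(x)+\sigma(-x)$, a product is computed exactly with $O(1)$ weights.

The *trainable* weights $\theta$ are the biases of designated linear units. All other weights are fixed and do not depend on $f$. The size $W$ counts all weights, trainable or not.

**Stationary points.** Following Anandkumar and Ge [14], we call $\theta_0$ *$k$-stationary* for a function $L$ if
$$L(\theta)\ge L(\theta_0)-o(|\theta-\theta_0|^k),\qquad \theta\to\theta_0 .$$
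For $k=1$ this means that the gradient vanishes. For $k=2$ it also requires a positive semidefinite Hessian. The property depends only on the Taylor polynomial of order $k$, and becomes stronger as $k$ grows. A local minimum, strict or not, is $k$-stationary for all $k$.

We call a model *$(k,\epsilon)$-benign* if, for every $f\in F_{r,d}$, the loss $L_f$ attains its minimum and every $k$-stationary point satisfies $\|\widetilde f_\theta-f\|_2\le\epsilon$. Such points are accurate, though they need not be global minima.

## 3 The phase diagram

Let $p_k$ be the supremum of those $p$ for which there are $(k,O(W^{-p}))$-benign models with at most $W$ parameters.

**Theorem 3.1 (The phase diagram).** *For all $r>0$ and $d\ge1$,*
$$p_k=\frac{kr}d\quad(k\ne3,5),\qquad p_3=\frac{2r}d,\qquad p_5=\frac{4r}d .$$
*These values do not change if the models are required to be mixed networks with at most $W$ weights in total.*

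| Rate | Smallest possible order | Activations used |
|---|---|---|
| $p\le r/d$ | 1 | $\sigma$ |
| $r/d<p<2r/d$ | 2 | $\sigma$ |
| $2r/d<p\le 4r/d$ | 4 | $\sigma,\sin$ |
| $4r/d<p\le 6r/d$ | 6 | $\sigma,\sin$ |
| $(k-1)r/d<p\le kr/d$, $k\ge7$ | $k$ | $\sigma,\sin$ |

*Table 1: The order of derivatives needed to detect that an inaccurate point is not a local minimum.*

Theorem 3.1 follows from the next three theorems, since a $(k,\epsilon)$-benign model is also $(k+1,\epsilon)$-benign.

**Theorem 3.2 (Infeasible rates).** *Let $k'=k-1$ if $k\in\{3,5\}$, and $k'=k$ otherwise. Any $(k,\epsilon)$-benign model with $P$ parameters satisfies*
$$\epsilon\ge c\binom{P+k'}{k'}^{-r/d}.$$

*Sketch of proof.* At a given point, the Taylor polynomial of the loss sees only $\binom{P+k}k$ linear functionals of the target. Moving the target in an unseen direction preserves stationarity and spoils accuracy. Arguments of this kind appear in [8] for low orders.

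For $k=3,5$, the terms of degree $k$ can only impose equalities on the target. Few equalities can hold for a typical target, so these terms do not help. From order 7 on, odd terms can impose inequalities: the origin is 7-stationary for $(y^2-x^3)^2+ax^7$ exactly when $a\ge0$. See Appendix A. ∎

**Theorem 3.3 (The first two phases).** *For all sufficiently large $W$:*

1. *There is a $(1,CW^{-r/d})$-benign $\sigma$-network with at most $W$ weights.*
2. *There is a $(2,C(W/\log W)^{-2r/d})$-benign $\sigma$-network with at most $W$ weights. For every $f\in F_{r,d}$, gradient flow on its trainable weights converges to a 2-stationary point from Lebesgue-almost every initial point.*

*Sketch of proof.* Statement 1 is linear least squares with piecewise polynomials. For statement 2, we generate $m^2$ coefficients from $3m$ complex weights $z_{i1},u_i,v_j$ by the recursion
$$z_{i,j+1}=16^Q(z_{ij}^Q-u_i-v_j)$$
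with a large $Q$. Read backwards, it says that $z_{ij}$ is close to a branch of $(u_i+v_j)^{1/Q}$. The mixed derivative of the loss in $u_i$ and $v_j$ therefore detects the residual of the single entry $(i,j)$. By holomorphy, a large mixed derivative produces negative curvature. See Appendices B and D. ∎

The exceptional initial points depend on $f$, so statement 2 is consistent with the continuity bound of [3]. A quadratic relation between parameters and constraints is also familiar from low-rank semidefinite programming [15].

Our main construction gives all the remaining phases.

**Theorem 3.4 (The higher phases).** *Let $k=4$ or $k\ge6$, and let $B\ge2$ be an integer. There is a $(k,CB^{-kr})$-benign mixed network with at most $CkB^d$ weights. Its loss is real analytic and $2\pi$-periodic in each trainable weight.*

*Sketch of proof.* Let $m=B^d$. One weight $\varphi$ stores $m^k$ coefficients as the phases $e^{\mathrm i\lambda_j\varphi}$, with rapidly growing frequencies $\lambda_j$. A suitable shift of $\varphi$ rotates one phase slightly and leaves the others almost unchanged. However, the loss oscillates wildly between the old and the new value of $\varphi$.

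We use $O(km)$ further weights to bypass these oscillations. A penalty confines them to a neighborhood of a graph with two vertices and one edge for each possible rotation. If $\varphi$ is shifted while an edge is traversed, the output moves along an almost straight segment. A small barrier on each edge rules out interior minima.

The edges are addressed by monomials of degree $k$. At a vertex, the Taylor polynomial of order $k$ therefore tests all $2m^k$ rotations at once. If the vertex is $k$-stationary, no rotation helps appreciably, and all coefficients are accurate. See Appendices B and C. ∎

Embedding a discrete local search into a smooth function is a known technique in complexity theory [16]. There is also a geometric precedent. Tight smooth immersions of a $P$-dimensional manifold span $O(P^2)$ dimensions [17], whereas tight polyhedral surfaces can span arbitrarily many [18]. Our flat vertices play the role of polyhedral ones.

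## 4 Deep Fourier expansion without bad local minima

The constants in Theorem 3.4 do not depend on $k$. Taking $B=2$ and $k$ proportional to $W$ gives the following.

**Theorem 4.1.** *For all sufficiently large $W$ there is a mixed network with at most $W$ weights such that, for every $f\in F_{r,d}$, the loss attains its minimum and every local minimum in the trainable weights satisfies*
$$\|\widetilde f_\theta-f\|_2\le e^{-cW}.$$
*In fact, the network is $(k,e^{-cW})$-benign for some $k\le W$.*

By Theorem 3.2, no model with $W$ parameters and order $k\le W$ can do better than $e^{-CW}$.

Plain gradient flow may stop at a flat saddle, but small perturbations remove this difficulty. Consider the following procedure: run gradient flow to its limit, add a uniformly random vector from the ball of radius $\rho$, and repeat.

**Corollary 4.2.** *Take a network from Theorem 3.4 or 4.1, with error bound $\epsilon$, and let $f\in F_{r,d}$. There is $\rho_0>0$, depending on the network and on $f$, such that for every $\rho\in(0,\rho_0)$ and every initial point, almost surely all but finitely many limits in this procedure have error at most $\epsilon$.*

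*Proof.* The loss is analytic on a torus. Hence gradient trajectories converge and there are finitely many critical values [19]. Choose $\rho_0$ so that a perturbation changes the loss by less than any gap between critical values. The successive limiting values are then nonincreasing.

The critical points with $L_f>\epsilon^2$ form a compact set containing no local minima. On this set, the probability that a perturbation decreases the loss is positive and lower semicontinuous, so it is bounded away from zero. Each such decrease leads to a smaller critical value. ∎

## 5 Discussion

The boundaries $r/d$ and $2r/d$ were originally explained by unrelated arguments, one topological and one based on VC dimension. Theorem 3.1 gives them a common meaning: a gradient has about $W$ entries and a Hessian about $W^2$. This explanation does not involve the activation. For example, it is open whether sigmoid networks can exceed the rate $2r/d$ [1]. Theorem 3.2 shows that they cannot do so with a landscape that is benign at order 2.

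The higher phases are necessarily fragile. By Theorem 3.2 they contain inaccurate 2-stationary points, and an arbitrarily small quadratic penalty centered at such a point makes it a strict local minimum. This is why our construction uses exact multiplication, and hence the squared ReLU.

Our networks have carefully chosen fixed weights, some of them very large. We make no claim about the landscape in those weights, or about finite samples or training time. The absence of bad local minima can coexist with computational hardness [20]. It would be interesting to know whether gradient flow on an analytic periodic loss can exceed the rate $2r/d$ from almost every initialization, without perturbations.

## References

[1] D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. NeurIPS, 2020. arXiv:1906.09477.

[2] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.

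[3] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[4] Z. Shen, H. Yang, S. Zhang. Neural network approximation: three hidden layers are enough. *Neural Networks* 141, 2021.

[5] D. Yarotsky. Elementary superexpressive activations. ICML, 2021.

[6] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187.

[7] D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. NeurIPS, 2024.

[8] C. Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. arXiv:2011.03293.

[9] G. Welper. Approximation results for gradient descent trained neural networks. arXiv:2309.04860.

[10] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

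[11] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664.

[12] S. Liang, R. Sun, J. Lee, R. Srikant. Adding one neuron can eliminate all bad local minima. NeurIPS, 2018.

[13] K. Kawaguchi, L. Kaelbling. Elimination of all bad local minima in deep learning. AISTATS, 2020.

[14] A. Anandkumar, R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. COLT, 2016.

[15] N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. NeurIPS, 2016.

[16] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. STOC, 2021.

[17] N. Kuiper. Minimal total absolute curvature for immersions. *Invent. Math.* 10, 1970.

[18] T. Banchoff. Tightly embedded 2-dimensional polyhedral manifolds. *Amer. J. Math.* 87, 1965.

[19] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

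[20] Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.

[21] V. Arnold, S. Gusein-Zade, A. Varchenko. *Singularities of Differentiable Maps*, Vol. I. Birkhäuser, 1985.

[22] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[23] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

## A Theorem 3.2: proof details

Put $D=2\binom{P+k'}{k'}$, and let $N$ be the smallest $d$-th power with $N\ge2D$. Place rescaled smooth bumps $\psi_1,\dots,\psi_N$ in the cells of a uniform grid, so that $\|\psi_i\|_2^2=cN^{-1-2r/d}$ and $f_a=\sum a_i\psi_i\in F_{r,d}$ for all $a\in[-1,1]^N$. All derivatives of $L_{f_a}$ in $\theta$ of positive order are affine functions of $a$.

**Step 1: reduction to an affine subspace of targets.** Suppose some $\theta$ is $k$-stationary for all $a$ in an affine subspace of codimension at most $D$ through a point $a^0\in[-\frac12,\frac12]^N$.

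Intersect the direction space of this subspace with $[-\frac12,\frac12]^N$, and let $v$ be a vertex of the resulting polytope. At least $N-D$ coordinates of $v$ equal $\pm\frac12$, so $\|f_v\|_2\ge cD^{-r/d}$. Both targets $f_{a^0\pm v}$ lie in $F_{r,d}$, so both are within $\epsilon$ of $\widetilde f_\theta$. Hence $\epsilon\ge\|f_v\|_2$, as required.

If $k'=k$, let $\theta$ minimize $L_0$. The subspace of those $a$ for which the derivatives of orders $1,\dots,k$ at $\theta$ are the same as for $a=0$ has codimension at most $D$. It remains to treat $k\in\{3,5\}$.

**Step 2: the exceptional orders.** For a polynomial $p$ of degree at most $k-1$ with $p(0)=0$, let $\mathcal A(p)$ be the set of homogeneous forms $h$ of degree $k$ such that $0$ is $k$-stationary for $p+h$.

**Lemma A.1.** *If $k\in\{3,5\}$, then $\mathcal A(p)$ is empty or an affine subspace.*

*Proof.* If $\mathcal A(p)$ is nonempty, $p$ has zero gradient and a positive semidefinite Hessian at $0$. By the splitting lemma [21], in suitable local analytic coordinates
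$$p=|u|^2+R_3(v)+R_4(v)+\cdots,$$
where $R_i$ is homogeneous of degree $i$. In these coordinates $h=h_1(u,v)+O(|(u,v)|^{k+1})$, where the form $h_1$ depends linearly on $h$. We have
$$|h_1(u,v)-h_1(0,v)|\le|u|^2+O(|(u,v)|^{2k-2}),$$
and $2k-2>k$. So $h\in\mathcal A(p)$ exactly when $R_3(v)+\dots+R_k(v)+h_1(0,v)\ge-o(|v|^k)$.

For $k=3$ this means $R_3+h_1(0,\cdot)=0$, because this form is odd.

For $k=5$ it means that $R_3=0$, $R_4\ge0$, and the odd form $h_2=R_5+h_1(0,\cdot)$ vanishes on the zero set of $R_4$. Necessity follows by restricting to lines. For sufficiency, fix $\eta>0$. By compactness, $|h_2|\le\eta+C_\eta R_4$ on the unit sphere, so $R_4(v)+h_2(v)\ge-\eta|v|^5$ for $|v|\le1/C_\eta$.

In both cases the conditions on $h$ are affine. ∎

**Step 3: counting dimensions.** Write the nonconstant part of the order-$k$ Taylor polynomial of $L_{f_a}$ at $\theta$ as $p(\theta,a)+h(\theta,a)$, where $h$ is the part of degree $k$. Each nonempty set
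$$A(\theta,p)=\{a:\ p(\theta,a)=p,\ h(\theta,a)\in\mathcal A(p)\}$$
is an affine subspace of targets for which $\theta$ is $k$-stationary. These sets cover $[-\frac12,\frac12]^N$, since minima are attained.

By the Tarski–Seidenberg theorem, the orthogonal projection onto $\mathcal A(p)$ depends semialgebraically on $p$. It is therefore smooth on each piece of a finite partition of its domain into manifolds [22]. On each piece, $A(\theta,p)$ is given by finitely many affine equations whose coefficients are smooth in $(\theta,p)$, and $(\theta,p)$ ranges over a manifold of dimension at most $D$.

Choose $D+1$ of these equations. The triples $(\theta,p,a)$ at which they hold and are independent in $a$ form a manifold of dimension at most $N-1$. Its projection to the $a$-space has measure zero. So the subspaces $A(\theta,p)$ of codimension greater than $D$ cover only a null set. Some subspace of codimension at most $D$ must meet the cube, and Step 1 applies. ∎

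## B Reduction to arrays of coefficients

Let $J=\{1,\dots,m\}^k$ and $N=m^k$. An *array model* is a real analytic map $\Phi=(\Phi_j)_{j\in J}$ with $\Phi_j:\mathbb R^P\to\mathbb R^9$. The first coordinate of each $\Phi_j$ is the *main* output, and the other eight are *auxiliary*. We write a target as $(a,b)$, with main part $a$ and auxiliary part $b$.

Call $\Phi$ *$(k,\epsilon)$-benign* if there is $\eta>0$ with the following property. Whenever $\|a\|_\infty\le1$ and $\|b\|_2\le\eta$, the function $\|\Phi(\theta)-(a,b)\|_2^2$ attains its minimum and is at most $\epsilon^2$ at all its $k$-stationary points. The *size* of $\Phi$ is the number of weights in a network computing $\Phi_j(\theta)$ from $\theta$ and the $km$ indicators $\mathbf 1[j_\nu=i]$.

**Lemma B.1.** *Let $m=B^d$ and $\epsilon=B^{-kr}$. A $(k,\epsilon)$-benign array model of size $T$ yields a $(k,C\epsilon)$-benign network with at most $C(T+km)$ weights. Only linear and $\sigma$-units are added.*

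*Proof.* Divide $[0,1]^d$ into $N$ cubes of side $1/M$, where $M=B^k$. Index them by $J$, letting $j_\nu$ encode the $\nu$-th base-$B$ digits of the $d$ coordinates. Let $\xi\in[0,1]^d$ be the local coordinate in a cube. The function $2\sigma(x)-4\sigma(x-\frac12)+2\sigma(x-1)$ is a monotone step from $0$ to $1$, and rescaling makes it arbitrarily steep at no cost.

*The basis.* Fix a small $\gamma>0$. Using products of steps, build a cutoff $0\le\mu\le1$ that is supported in $[3\gamma,1-3\gamma]^d$ and equals $1$ on $[4\gamma,1-4\gamma]^d$. Let $R$ be the dimension of the space of polynomials of degree at most $\lceil r\rceil-1$. Choose an orthonormal basis of the products of $\mu$ with these polynomials. Add $8R$ normalized bumps, also built from steps, with disjoint supports in $[\gamma,2\gamma]^d$. Together these are $9R$ orthonormal functions of $\xi$.

Take $R$ copies of $\Phi$ with independent parameters $\theta^1,\dots,\theta^R$. On the cube $j$, let $\widetilde f_\theta$ be the linear combination in which the main outputs multiply the first $R$ functions and the auxiliary outputs multiply the bumps. By orthogonality,
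$$L_f(\theta)=\frac1N\sum_{\alpha=1}^R\|\Phi(\theta^\alpha)-(a^\alpha,b^\alpha)\|_2^2+\operatorname{dist}(f,\mathcal V)^2,$$
where $\mathcal V$ is the span of all the local functions. By Cauchy–Schwarz, the entries of $a^\alpha$ are at most $1$ in absolute value, and those of $b^\alpha$ at most $\gamma^{d/2}$. Taylor's formula gives $\operatorname{dist}(f,\mathcal V)^2\le C(M^{-2r}+\gamma)$. A $k$-stationary point of the sum is $k$-stationary for each term. For small $\gamma$ this proves the error bound.

*The network.* Extract the digits of each coordinate by $x\mapsto Bx-\lfloor Bx\rfloor$. Replace the floor by a sum of $B-1$ steps that is exact when $Bx$ is at distance at least $\gamma/(2M)$ from the integers. With another $O(B)$ steps, compute a mask that vanishes when this distance is at most $\gamma/(2M)$ and equals $1$ when it is at least $\gamma/M$. Multiply the output by all $kd$ masks.

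If the product of the masks is nonzero, then by induction all digits, and hence $\xi$, are exact. If $\xi\in[\gamma,1-\gamma]^d$, the product equals $1$. So the network computes $\widetilde f_\theta$ exactly. The digits, masks and indicators cost $O(km)$ weights. ∎

## C Theorem 3.4: proof details

By Lemma B.1 it suffices to prove the following.

**Proposition C.1.** *Let $k=4$ or $k\ge6$, let $m\ge2$, and let $0<\epsilon<1$. There is a $(k,\epsilon)$-benign array model of size $O(km+\log(1/\epsilon))$ that is $2\pi$-periodic in each parameter.*

### Step 1: the model

Choose the largest $s\le10^{-3}$ such that $1/s$ is an integer and $12Ns^2\le\epsilon^2$. Set
$$\vartheta=2\pi s^5,\qquad\delta=|e^{\mathrm i\vartheta}-1|,\qquad\kappa=\tfrac32\delta^2 .$$
Let $n$ be the smallest power of two above $C_0(N/s)^2$, with a large absolute constant $C_0$, and put $\Lambda=s^{-5}n^{20}$. Two further large constants are chosen later, first $\Gamma$ and then $K$. They do not affect the size.

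*Variables.* The variables are $\varphi$, $t$, a vector $w$, and, if $k$ is odd, a scalar $y$. The vector $w$ has $k$ blocks. The first block has $2m$ entries $w^1_{i,\pm}$, and each other block has $m$ entries $w^\nu_i$.

The variable $\varphi$ is itself a trainable weight. Each other variable is an affine function of the sine of its own weight, with range
$$t\in[-\tfrac12,\tfrac32],\qquad w\in[-1,1]^{(k+1)m},\qquad |y|\le(2m)^2 .$$
In the interior of these ranges, the variables are smooth local coordinates.

*Addresses.* An *address* is a $0/1$ vector $e$ with exactly one $1$ in each block. It specifies an index $j^*\in J$ and a sign. Let $\ell_\nu(w)$ be the sum of the entries in block $\nu$, let $\ell=\ell_1$, and put
$$q(w)=\sum_{\text{entries }x\text{ of }w}x^2(x-\ell)^2+\ell^2\sum_\nu(\ell_\nu-\ell)^2 .$$
This nonnegative quartic form vanishes exactly on the multiples of addresses.

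Let $\lambda^\nu_i=\Lambda^{(i-1)m^{\nu-1}}$ and $\lambda_j=\prod_\nu\lambda^\nu_{j_\nu}$. The frequencies $\lambda_j$ are the distinct powers $1,\Lambda,\dots,\Lambda^{N-1}$. Define forms of degree $k$ by
$$\Delta_j(w)=\Big((e^{\mathrm i\vartheta}-1)w^1_{j_1,+}+(e^{-\mathrm i\vartheta}-1)w^1_{j_1,-}\Big)\prod_{\nu\ge2}w^\nu_{j_\nu},$$
$$S(w)=\vartheta\Big(\sum_i\frac{w^1_{i,+}-w^1_{i,-}}{\lambda^1_i}\Big)\prod_{\nu\ge2}\sum_i\frac{w^\nu_i}{\lambda^\nu_i}.$$
At an address, $S(e)=\pm\vartheta/\lambda_{j^*}$ and $\Delta_{j^*}(e)=e^{\pm\mathrm i\vartheta}-1$, while all other $\Delta_j(e)$ vanish. Since $\Lambda\vartheta\in2\pi\mathbb Z$,
$$|e^{\mathrm i\lambda_jS(e)}-1-\Delta_j(e)|\le1/\Lambda\qquad\text{for all }j.\tag{C.1}$$

*Outputs.* Let $g(t)=1+t+\dots+t^{n-1}$. Let $\chi$ be the $(\log_2n)$-fold iterate of $3t^2-2t^3$, which is a rescaled version of the polynomial threshold in [1, Appendix C]. Put
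$$z_j^-=e^{\mathrm i\lambda_j(\varphi-g(t)S(w))}\big(1+g(t)\Delta_j(w)\big),$$
$$z_j^+=e^{\mathrm i\lambda_j(\varphi+g(1-t)S(w))}\big(1+g(1-t)\overline{\Delta_j(w)}\big),$$
$$z_j=(1-\chi(t))z_j^-+\chi(t)z_j^+ .$$
Define also
$$G=\ell^k-t(1-t),\qquad U=\kappa\ell^k+KV,\qquad V=\begin{cases}q,&k\text{ even},\\ q+(y^2-\ell^3)^2,&k\text{ odd}.\end{cases}$$
For large $K$ we have $U\ge0$. Indeed, if $k$ is odd and $\ell<0$, then $V\ge\ell^6$, $k\ge7$, and $\ell$ is bounded. The array model is
$$\Phi_j=\frac1s\Big(\operatorname{Im}z_j,\ \operatorname{Re}z_j-1,\ \frac{s^2+U/(2s^2)}{\sqrt N},\ \frac{\Gamma G}{\sqrt N},\ 0,\dots,0\Big).$$
The forms and the frequency $\lambda_j$ cost $O(km)$ weights. The polynomials $\chi$ and $g=\prod_{2^i<n}(1+t^{2^i})$ cost $O(\log n)$. Since $\log N\le km$, the size is as claimed.

*The loss.* Let $\|a\|_\infty\le1$ and $\|b\|_2\le s/100$. Completing squares shows that $s^2\|\Phi-(a,b)\|_2^2$ equals a constant in $[0,s^2\|b\|_2^2]$ plus
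$$E=D+H(U)+(\Gamma G-\beta')^2,$$
where
$$D=\sum_j|z_j-\zeta_j|^2,\qquad H(U)=\Big(s^2-\beta+\frac U{2s^2}\Big)^2 .$$
Here $\big||\zeta_j|-1\big|\le s^2$ and $|\beta|,|\beta'|\le s^2/100$. These data range over a compact set, and all estimates below are uniform in them. For $U\ge0$,
$$H'(U)\ge0.99,\qquad H'(0)\le1.01,\qquad H''=1/(2s^4).\tag{C.2}$$
The minimum of $E$ is attained by periodicity.

### Step 2: the edges

Given $A\in\mathbb R$, a small real $\gamma$, and a vector $e$ with $\ell(e)=1$, put $u(t)=t(1-t)+\gamma$. The corresponding *edge* is the curve
$$\varphi=A+tS(e),\qquad w=u(t)^{1/k}e,\qquad y=\pm u(t)^{3/(2k)},$$
parametrized by those $t$ for which $u(t)\ge0$. On it, $G=\gamma$, and every form of degree $k$ equals $u(t)$ times its value at $e$. So the restriction $D(t)$ is a smooth function of $(t,A,e,\gamma)$, including at the endpoints, and is periodic in $A$.

First let $e$ be an address and $\gamma=0$. We compare $z_j$ with the segment $Z_j(t)=e^{\mathrm i\lambda_jA}(1+t\Delta_j)$. Here and in the next display, $S$ and $\Delta_j$ are evaluated at $e$. With $\tau=1-t$,
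$$z_j^-=e^{\mathrm i\lambda_j(A+t^{n+1}S)}\big(1+(t-t^{n+1})\Delta_j\big),\qquad z_j^+=e^{\mathrm i\lambda_j(A+S-\tau^{n+1}S)}\big(1+(\tau-\tau^{n+1})\overline{\Delta_j}\big).$$
Since $|1+\Delta_j|=1$, we have $(1+\Delta_j)(1+\tau\overline{\Delta_j})=1+t\Delta_j$. Put $X=(n\Lambda^N)^2$. Using (C.1), we get the following bounds in the $C^2$ norm:

- $z_j^--Z_j=O(X(3/4)^n)$ on $[0,\frac34]$;
- $z_j^+-Z_j=O(X(3/4)^n+1/\Lambda)$ on $[\frac14,1]$;
- both differences are $O(X)$ on $[0,1]$.

The polynomial $\chi$ has degree at most $n^2$ and maps $[0,1]$ to itself, so $\|\chi\|_{C^2}=O(n^8)$ by Markov's inequality. For complex $|t|\le0.26$ we have $|3t^2-2t^3|\le3.52|t|^2$, and hence $|\chi(t)|\le0.95^n$. By Cauchy's estimates, $\chi=O(0.95^n)$ in $C^2[0,\frac14]$. By symmetry the same holds for $1-\chi$ on $[\frac34,1]$. Therefore
$$\|z_j-Z_j\|_{C^2[0,1]}=O\big(n^8(\Lambda^{-1}+0.95^nX)\big)=O(n^{-12}),$$
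because $\log X=O(\sqrt n\log n)$. For large $C_0$, it follows that $D(t)$ is within $\delta^2/100$ in $C^2[0,1]$ of
$$\mathrm{const}+|Z_{j^*}(t)-\zeta_{j^*}|^2 .$$
The function $Z_{j^*}$ traverses a chord of length $\delta$ of the unit circle.

By compactness, there are $\gamma_0\in(0,1/200)$ and a neighborhood $\mathcal N$ of the addresses in the hyperplane $\ell=1$ such that the following hold for $|\gamma|\le\gamma_0$.

**(i)** If $e\in\mathcal N$, the edge stays in the interior of the ranges of the variables, and on it
$$|D'|\le6\delta,\qquad D''\le2.2\delta^2,\qquad|u'|\le1.01 .$$

**(ii)** If $e$ is an address, the inward derivative of $D$ at an endpoint is within $0.05\delta^2$ of
$$|ze^{\pm\mathrm i\vartheta}-\zeta_{j^*}|^2-|z-\zeta_{j^*}|^2-\delta^2 .$$
Here $z=e^{\mathrm i\lambda_{j^*}\varphi}$ is evaluated at that endpoint. The sign is that of the address at the endpoint near $t=0$, and the opposite one near $t=1$.

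The choice of $\gamma_0$ and $\mathcal N$ does not involve $\Gamma$ or $K$.

### Step 3: every 2-stationary point lies on an edge

Consider a 2-stationary point of $E$ in the trainable weights. If a variable is $v=v_0+R\sin\omega$, then
$$(v-v_0)\,\partial_vE\le0.\tag{C.3}$$
Indeed, $\partial_vE=0$ when $\cos\omega\ne0$, and otherwise $\partial^2_\omega E=-(v-v_0)\partial_vE$.

*The variable $y$.* Let $k$ be odd. The loss depends on $y$ only through $(y^2-\ell^3)^2$, and has positive derivative in this quantity. Inequality (C.3) excludes the ends of the range of $y$. If $\ell>0$, the point $y=0$ has negative second derivative. Hence $y^2=\max(\ell,0)^3$, and
$$w\cdot\nabla_wV=4q+6\min(\ell,0)^6 .$$
For even $k$, simply $w\cdot\nabla_wV=4q$.

*The direction of $w$.* Apart from $V$, the loss depends on $w$ only through forms of degree $k$. By Euler's identity, (C.2) and (C.3),
$$K\,w\cdot\nabla_wV\le C_1|w|^k,$$
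where $C_1$ may depend on $\Gamma$ but not on $K$. Suppose $w\neq0$, and put $\hat w=w/|w|$. Since $w$ is bounded, we obtain
$$q(\hat w)=O(1/K)\quad(k\ge4\text{ even}),\qquad q(\hat w)+\min(\ell(\hat w),0)^6=O(1/K)\quad(k\ge7\text{ odd}).$$
For even $k$ the loss is even in $w$, so we may assume $\ell\ge0$. Thus, for large $K$, either $w=0$, or $\ell>0$ and $w/\ell\in\mathcal N$.

*The value of $G$.* We show that $|G|\le\gamma_0$ if $\Gamma$ is large, independently of $K$. Put $\widehat G=G-\beta'/\Gamma$. The derivatives of $D$ are bounded independently of $\Gamma$ and $K$.

If $G<-\gamma_0$, then $0<t<1$, and $\partial_tE=0$ gives $2t-1=O(\Gamma^{-2})$. Then
$$\partial_t^2E=\partial^2_tD+2\Gamma^2(2t-1)^2+4\Gamma^2\widehat G<0,$$
which is a contradiction.

If $G>\gamma_0$, apply the operator $Y=(t-\frac12)\partial_t+w\cdot\nabla_w$. We have $YU\ge0$ and $YG\ge2(G+\frac14)\ge\frac12$. So $YE\ge YD+\Gamma^2\widehat G>0$, contradicting (C.3).

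### Step 4: the interior of an edge

Suppose $w\ne0$. By Step 3 the point is interior to an edge with $e=w/\ell\in\mathcal N$ and $|\gamma|\le\gamma_0$. Along this edge $G$ is constant, and
$$U=\kappa u+Kq(e)u^{4/k}$$
is concave in $u$. Put $\alpha=dU/du\ge\kappa$. Then $|U'|\le1.01\alpha$ and $U''\le-2\alpha$.

Stationarity gives $H'(U)U'=-D'$, so also $|U'|\le6\delta/0.99$. Using each bound on $|U'|$ once,
$$H''\,(U')^2\le\frac{1.01\alpha\cdot6\delta}{0.99\cdot2s^4}\le0.02\alpha .$$
Consequently
$$E''=D''+H''\,(U')^2+H'\,U''\le2.2\delta^2-1.96\kappa<0 .$$
This contradicts 2-stationarity. So $w=0$, and $y=0$ if $k$ is odd.

### Step 5: the vertices

Now suppose the point is $k$-stationary. At $w=0$ we have $z_j=e^{\mathrm i\lambda_j\varphi}$ for all $t$. Since $t$ is near $0$ or $1$, stationarity in $t$ gives $\Gamma G=\beta'$.

For every address, our point is an endpoint $t_0$ of an edge with that address. Along this edge $E$ is smooth in $t$, because $q(e)=0$, and the distance from the endpoint is $O(|t-t_0|^{1/k})$. So $k$-stationarity forces the inward derivative of $E$ to be nonnegative. The term $H(U)$ contributes at most $1.01^2\kappa$ to this derivative. By (ii), for every $j$ and both signs,
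$$|z_je^{\pm\mathrm i\vartheta}-\zeta_j|^2-|z_j-\zeta_j|^2\ge-0.6\delta^2 .$$
With $\psi=\arg(z_j/\zeta_j)\in[-\pi,\pi]$, this reads
$$|\zeta_j|\big(\delta^2\cos\psi-2|\sin\psi|\sin\vartheta\big)\ge-0.6\delta^2 .$$
It follows that $|\sin\psi|\le\delta$ and $\cos\psi\ge-0.7$. Hence $|\psi|\le2\delta$ and $|z_j-\zeta_j|\le3s^2$. Thus $E\le(9N+2)s^4$, and
$$\|\Phi-(a,b)\|_2^2\le12Ns^2\le\epsilon^2 .\qquad∎$$

## D Theorem 3.3: proof details

Statement 1 follows from Lemma B.1 with $k=1$ and $\Phi_j=(\theta_j,0,\dots,0)$. For statement 2 we prove the following.

**Proposition D.1.** *For $k=2$, $m\ge2$ and $0<\epsilon<1$, there is a polynomial $(2,\epsilon)$-benign array model of size $O(m\log(m/\epsilon))$ with a coercive loss.*

Lemma B.1 then gives error $Cm^{-2r/d}$ with $O(m\log m)$ weights. The loss is a coercive polynomial, so every gradient trajectory converges [19]. For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to unstable fixed points form a null set [23]. Applying this to the time-one map of the flow shows that almost every limit is 2-stationary.

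### The model

In this appendix $C$ denotes absolute constants. Let $N=m^2$, and let $\kappa\le\kappa_0/N$ be an inverse power of two, where $\kappa_0$ is a small absolute constant. Put
$$Q=\kappa^{-2},\qquad\lambda=\kappa^3,\qquad\tau=16^{-Q}.$$
The trainable weights are the real and imaginary parts of $z_{i1},u_i,v_j$ for $1\le i,j\le m$. Define
$$z_{i,j+1}=(z_{ij}^Q-u_i-v_j)/\tau\quad(j<m),\qquad t_i=z_{im}^Q-u_i-v_m .$$
Write $y=(u,v,t)$, set $z_{i,m+1}=0$, and put $(Ay)_{ij}=u_i+v_j+t_i\mathbf 1[j=m]$. The definitions become
$$z_{ij}^Q-\tau z_{i,j+1}=(Ay)_{ij}.\tag{D.1}$$
Counting each complex entry as two outputs, let
$$\Phi_{ij}=\kappa^{-1/2}\Big(\operatorname{Im}z_{ij},\ \operatorname{Re}z_{ij}-1-7\kappa,\ |z_{ij}|^2-1,\ \sqrt{\lambda/m}\,(u_i,v_j,t_i)\Big).$$
To compute $\Phi_{ij}$, select $z_{i1}$ and $u_i$ and run one row of the recursion. This costs $O(m\log Q)$ weights.

Let $\|a\|_\infty\le1$ and $\|b\|_2\le\kappa$. Then $\kappa\|\Phi-(a,b)\|_2^2$ equals a constant in $[0,\kappa^3]$ plus the coercive function
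$$E=\sum_{ij}\Big(|z_{ij}-\zeta_{ij}|^2+(|z_{ij}|^2-1-\beta_{ij})^2\Big)+\lambda\|y-y^0\|^2,$$
where $1+4\kappa\le|\zeta_{ij}|\le1+10\kappa$, $|\beta_{ij}|\le\kappa$ and $\|y^0\|\le1$. We show that $E\le CN^3\kappa^2$ at every 2-stationary point. Taking $\kappa$ to be a small multiple of $\epsilon^2/N^3$ then proves the proposition.

### Stationarity conditions

We omit the indices $ij$ where possible. The Wirtinger derivative of a summand of $E$ is
$$g=\bar z(2|z|^2-1-2\beta)-\bar\zeta .$$
The constraints (D.1) have independent differentials. So there are complex Lagrange multipliers $p_{ij}$ such that, with $e_{ij}=\tau p_{i,j-1}$ and $p_{i0}=0$,
$$Qpz^{Q-1}=g+e,\qquad\lambda\,\overline{(y-y^0)}=-A^{\mathsf T}p.\tag{D.2}$$
The tangent vectors $(\dot z,\dot y)$ are the solutions of
$$Qz_{ij}^{Q-1}\dot z_{ij}-\tau\dot z_{i,j+1}=(A\dot y)_{ij}.\tag{D.3}$$
On such a vector, the second-order term of the Lagrangian is
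$$\sum(4|z|^2-1-2\beta)|\dot z|^2+\lambda\|\dot y\|^2+\operatorname{Re}\mathcal B,\qquad\mathcal B=\sum\big(2\bar z^2-Q(Q-1)pz^{Q-2}\big)\dot z^2 .$$
It is nonnegative, and we may multiply the vector by any complex phase. Hence
$$|\mathcal B|\le\sum(4|z|^2-0.9)|\dot z|^2+\lambda\|\dot y\|^2.\tag{D.4}$$

### Step 1: all entries satisfy $|z|>1/4$

Suppose $|z_{il}|\le1/4$. The $m$ equations (D.3) of row $i$ have a nonzero solution in the $m+1$ unknowns $\dot z_{i1},\dots,\dot z_{im},\dot u_i$, with all other components zero. Normalize it by $\max_j|\dot z_{ij}|=1$.

Equation $l$ gives $|\dot u_i|\le Q4^{1-Q}+\tau$. Thus $|z_{ij}|^{Q-1}|\dot z_{ij}|\le2\cdot4^{1-Q}$ for all $j$. If $|z_{ij}|\ge1/3$, this implies $|z_{ij}\dot z_{ij}|\le(3/4)^Q$. So the maximum of $|\dot z_{ij}|$ is attained where $|z_{ij}|<1/3$. The right side of (D.4) is then at most $-0.4+4m(3/4)^{2Q}+\lambda<0$, which is impossible.

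### Step 2: upper bounds

By Step 1, $|g|/|z|^{Q-1}\le4^Q$. Induction on $j$ in (D.2) gives $|p|\le4^Q$, so $|e|\le4^{-Q}$. Multiply the second equation of (D.2) by $Qy$, sum over the coordinates, and use (D.1):
$$\kappa\,\overline{(y-y^0)}\cdot y=-\sum zg+(Q-1)\sum ez .$$
Taking real parts,
$$\kappa(\|y\|^2-\|y\|)+\sum\phi(|z|)\le0,\qquad\phi(\rho)=2\rho^4-(1+2\kappa)\rho^2-(1+11\kappa)\rho.\tag{D.5}$$
Since $\phi(\rho)\ge\rho^4-2$, we get $\|y\|\le C\sqrt{N/\kappa}$ and $|z|\le CN^{1/4}$. Then (D.1) gives $|z|^Q\le Q$, so $|z|\le1+\kappa/100$. Together with $|\zeta|\ge1+4\kappa$, this yields
$$\kappa\le|g|\le C.\tag{D.6}$$

### Step 3: isolating one entry

Put $\omega=z^Q$ and $\mu=\min|\omega|$. Fix $(i,j)$ and take $\dot u_i=1$, $\dot v_j=\pm1$, with the other components of $\dot y$ zero. Solve (D.3) backwards in each row. Since $\tau/|Qz^{Q-1}|\le4^{-Q}$, the entries of $\dot\omega=Qz^{Q-1}\dot z$ satisfy
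$$|\dot\omega-A\dot y|\le3\cdot4^{-Q},\qquad|\dot z|\le C/(Q\mu).$$
By (D.2),
$$\mathcal B=\sum2\bar z^2\dot z^2-\sum h\,\dot\omega^2,\qquad h=\frac{(Q-1)z(g+e)}{Q^2\omega^2}.$$
By (D.6), $|h|$ is within constant factors of $|g|/(Q|\omega|^2)$. So (D.4) gives
$$\Big|\sum h\,(A\dot y)^2\Big|\le C\Big(\lambda+\frac N{Q^2\mu^2}\Big).$$
The sums on the left for the two signs differ by exactly $4h_{ij}$. Therefore every entry satisfies
$$|g|/|\omega|^2\le C\kappa(1+N\kappa/\mu^2).$$
Apply this where $|\omega|=\mu$ and use (D.6). We get $1\le C(\mu^2+N\kappa)$, so $\mu\ge1/C$ if $\kappa_0$ is small. It follows that $|g|\le C\kappa|\omega|^2$ for all entries.

### Step 4: conclusion

Now $|z|\ge\mu^{1/Q}\ge1-\kappa$, so $\phi(|z|)\ge-C\kappa$. By (D.5), $\|y\|^2\le CN$, and then $|\omega|^2\le CN$ by (D.1). Thus $|g|\le CN\kappa$. Since
$$g-\overline{(z-\zeta)}=2\bar z(|z|^2-1-\beta)=O(\kappa),$$
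we have $|z-\zeta|\le CN\kappa$ for every entry. Hence $E\le CN^3\kappa^2$. ∎
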